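# Bayesian CVaR of regret within a factor $K$ for every prior on a $K$-armed problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal prior-predictive conditional value-at-risk (CVaR) of regret up to a factor $K$ in every stochastic decision problem with $K$ arms and nonnegative integrable costs. The prior may correlate the arms arbitrarily, and the observation laws, horizon and CVaR level are unrestricted. Both bounds come from one rule, which pulls each arm with probability inversely proportional to a posterior price. For expected regret the price is the posterior mean gap, and this horizon-free rule is within a factor $K$ of Bayes-optimal at every horizon. Under $\varepsilon$-local differential privacy, we obtain the factor $K$ against all private mechanisms for binary rewards, and $7K$ for Gaussian arms with two possible means when $\varepsilon\le1$. For expected regret in $d$-dimensional Gaussian linear bandits, the factor becomes $2(d+1)$, with an additive term independent of the horizon. Finally, no learner that accesses the prior through polynomially many posterior queries can guarantee a factor $o(K/\log K)$.

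## I. Introduction

In a Bayesian interactive problem, a model is drawn from a known prior and a learner chooses which observations to collect. The best achievable risk is the value of a dynamic program over posteriors. When the prior correlates the arms, a bad arm may be worth pulling for what it reveals about the others, and several arms may be informative only in combination. The optimal value is then hard to compute and hard to bound.

Bongole, Zamani, Oechtering and Skoglund [1] study this value for the CVaR of the loss. Their generalized Fano inequality gives a converse for any prior, and they evaluate it for uniform priors on finitely many models, with and without local differential privacy (LDP). They leave open matching upper bounds and useful bounds for nonuniform or continuous priors. Behind both lies one question: is there a converse that is nearly attained for every prior?

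Little is known about this question even for expected regret. Index policies and competitive guarantees for Thompson sampling rely on independent arms [2]–[4]. Sharp asymptotics rely on a regular prior [5]. Information-ratio and Decision–Estimation Coefficient (DEC) bounds allow correlation [6], [7], but do not compare a procedure with the optimum for the given prior.

This paper answers the question for regret, up to the number of arms. The simplest case of the result is the following. In round $t$, given the history $H_{t-1}$, pull arm $a$ with probability
$$
p_{t,a}\ \propto\ \frac{1}{\mathbb E[\Delta_a\mid H_{t-1}]},\tag{1}
$$
where $\Delta_a$ is the gap of arm $a$. For every prior with integrable gaps and every horizon, the Bayes regret of (1) is at most $K$ times that of the Bayes-optimal procedure. The rule has no parameter, does not look ahead, and computes no information gain.

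The reason is that (1) spends the same expected regret on every arm. Replay any competing procedure on the data collected so far, until it asks for an observation that is missing. A fraction $1/K$ of the next round's expected regret is spent on exactly that observation, and the competitor must pay for it too. Pricing pulls by a convex transform of each arm's regret extends the argument to CVaR with the same factor.

### A. Contributions

1. **A two-sided inequality for transforms of the regret.** For convex nondecreasing $\phi$ with $\phi(0)=0$ and finite expectations, an explicit procedure has $\mathbb E\phi(R_T/K)$ at most the optimal value of $\mathbb E\phi(R_T)$.

2. **A CVaR converse that is tight within $K$ for every prior.** It involves one scalar minimization and no optimization over procedures.

3. **Extensions to privacy and to linear structure.** We compete with adaptively chosen $\varepsilon$-LDP mechanisms for binary rewards, and for two-valued Gaussian means when $\varepsilon\le1$. The latter case includes the bandit priors of [1] and their nonuniform versions. For expected regret in Gaussian linear bandits, we replace $K$ by $2(d+1)$ at an additive cost.

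4. **Limits on the factor.** The factor $K$ is exact for (1). It is optimal up to $O(\log K)$ among learners that use polynomially many posterior queries.

Section II gives the setting. Sections III and IV state the main inequality and its CVaR form. Sections V and VI treat privacy and linear bandits, and Section VII gives the limits. Sections VIII and IX discuss prior work and scope. The proofs are in the appendices.

## II. $K$-Armed Problems and Bayesian Risk

This section fixes the notation, the interaction and the risk criterion.

### A. Notation

Write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. All spaces are standard Borel. For an integrable $L\ge0$ and $\alpha\in[0,1)$, we use the representation [8]
$$
\operatorname{CVaR}_\alpha(L)=\min_{s\ge0}\Big\{s+\frac{\mathbb E(L-s)_+}{1-\alpha}\Big\}.\tag{2}
$$
This functional is monotone and positively homogeneous, and $\operatorname{CVaR}_0(L)=\mathbb EL$.

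### B. The interaction

A model $M\in\mathcal M$ assigns to each arm $a\in[K]$ an observation law $P_a^M$ and a cost $\Delta_a(M)\in[0,\infty)$. In a bandit problem, $\Delta_a(M)$ is the best mean reward minus the mean reward of arm $a$. We assume no relation between costs and observations, so partial monitoring and side observations are included.

The model is drawn from a prior $\mu$ with $\mathbb E\Delta_a<\infty$ for all $a$. We use the usual table representation [9]. Given $M$, the entries $Y_{a,j}\sim P_a^M$, for $a\in[K]$ and $j\ge1$, are independent. The $j$th pull of arm $a$ reads position $(a,j)$.

A procedure $\pi$ chooses the arm $A_t$ from the history $H_{t-1}$ and an independent random seed. Let $N(t)=(N_a(t))_{a\in[K]}$ count the pulls in the first $t$ rounds. The regret is
$$
R_T=\sum_{a=1}^K N_a(T)\,\Delta_a(M).
$$

### C. Fixed-prior risk

The optimal Bayesian CVaR is
$$
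\mathfrak C_\alpha(\mu)=\inf_\pi\operatorname{CVaR}_\alpha(R_T^\pi),
$$
computed under the joint law of model and transcript. The infimum includes procedures that depend on $\mu$, $T$ and $\alpha$. In particular, $\mathfrak C_0(\mu)$ is the optimal Bayes regret.

## III. The Harmonic Procedure

This section defines the procedure and compares it with an arbitrary competitor.

A *charge* is a family of $\mu$-integrable functions $g_a(n,\cdot):\mathcal M\to[0,\infty)$, indexed by an arm $a$ and a count vector $n$. The *price* $c_{t,a}$ is the posterior mean of $g_a(N(t-1),M)$ given the entries read before round $t$.

**Definition 1 (Harmonic procedure).** If all prices are positive, the procedure $\mathsf{Har}$ pulls arm $a$ with probability
$$
p_{t,a}=\frac{h_t}{c_{t,a}},\qquad h_t=\Big(\sum_{b=1}^K\frac1{c_{t,b}}\Big)^{-1}.
$$
Otherwise it pulls the first arm of price zero, and $h_t=0$. Its *harmonic value* is
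$$
\mathsf H_T=\sum_{t=1}^T\mathbb E\,h_t .
$$

In both cases,
$$
p_{t,a}\,c_{t,a}=h_t\qquad\text{for every }a.\tag{3}
$$

Let $G_t=g_{A_t}(N(t-1),M)$ be the charge incurred by $\mathsf{Har}$ in round $t$, and let $e_t$ be the position it reads. The next lemma says that at least a fraction $1/K$ of the expected charge falls on positions that any given competitor also reads.

**Lemma 2 (Shared positions).** Run $\mathsf{Har}$ and any procedure $\pi$ on the same model and table, with independent seeds. Let $\mathcal E_T^\pi$ be the set of positions that $\pi$ reads in $T$ rounds. Then
$$
\mathbb E\sum_{t=1}^TG_t\mathbf 1\{A_t=a\}=\mathsf H_T\quad\text{for every }a,\tag{4}
$$
$$
\mathbb E\sum_{t=1}^TG_t\mathbf 1\{e_t\in\mathcal E_T^\pi\}\ge\mathsf H_T.\tag{5}
$$

Call $\phi(M,r)$ an *admissible transform* if it is convex and nondecreasing in $r\ge0$, vanishes at $r=0$, and satisfies $\mathbb E\phi(M,j\Delta_a)<\infty$ for all $j$ and $a$. Its charge is
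$$
g_a(n,M)=\phi\big(M,(n_a+1)\Delta_a(M)\big)-\phi\big(M,n_a\Delta_a(M)\big).\tag{6}
$$
Write $\mathsf H_T(\phi)$ for the resulting harmonic value.

**Theorem 3 (Two-sided transform inequality).** For every admissible transform and every $T$, the harmonic procedure with charge (6) satisfies
$$
\mathbb E\,\phi\big(M,R_T^{\mathsf{Har}}/K\big)\ \le\ \mathsf H_T(\phi)\ \le\ \inf_\pi\mathbb E\,\phi(M,R_T^\pi).\tag{7}
$$
In particular, $\phi(M,r)=r$ gives the rule (1), which satisfies
$$
\mathbb ER_T^{\mathsf{Har}}\le K\,\mathfrak C_0(\mu)\qquad\text{for all }T\text{ simultaneously}.\tag{8}
$$

*Remark (Computation).* For a prior on $m$ models with computable likelihoods, one round of (1) takes $O(mK)$ operations. Exact prices are not needed. If every price is known within a factor $\rho$, then (8) holds with $\rho^2K$ in place of $K$; see Appendix A.

*Remark (Other horizons and observations).* A nonincreasing discount sequence is a mixture of horizons, so (8) also holds for discounted regret. The proof does not use independence of the table entries. It therefore covers arms that evolve when pulled.

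## IV. Two-Sided Bayesian CVaR Bounds

This section applies Theorem 3 to the hinge $\phi_s(r)=(r-s)_+$, the transform that [1] uses for its converse. Define
$$
\mathfrak H_\alpha(\mu)=\inf_{s\ge0}\Big\{s+\frac{\mathsf H_T(\phi_s)}{1-\alpha}\Big\}.\tag{9}
$$

**Theorem 4 (Bayesian CVaR for every prior).** In every problem of Section II, for every $T$ and $\alpha\in[0,1)$,
$$
\mathfrak H_\alpha(\mu)\ \le\ \mathfrak C_\alpha(\mu)\ \le\ K\,\mathfrak H_\alpha(\mu).\tag{10}
$$
For each $s\ge0$, the CVaR of the harmonic procedure for $\phi_s$ is at most $K$ times the expression in braces in (9).

*Remark (Role of the threshold).* Under $\phi_s$, a model contributes to the price of an arm only once that arm's regret under the model would exceed $s$. Each arm thus has an exploration allowance $s$, and the level $\alpha$ enters the procedure only through the choice of $s$.

*Remark (Use as a converse).* The value $\mathsf H_T(\phi_s)$ is an expectation under one explicit procedure. Simulating that procedure therefore estimates a lower bound that holds for all procedures.

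A different charge gives the corresponding statement for tail probabilities.

**Theorem 5 (Tail probabilities).** Fix $r\ge0$ and use the charge
$$
g_a(n,M)=\mathbf 1\Big\{\max_b n_b\Delta_b(M)\le r<(n_a+1)\Delta_a(M)\Big\}.
$$
Then, for every $T$,
$$
\frac1K\,\mathbb P(R_T^{\mathsf{Har}}>Kr)\ \le\ \mathsf H_T\ \le\ \inf_\pi\mathbb P(R_T^\pi>r).
$$

Because Theorem 3 holds for all priors, it also gives a model-by-model comparison. Let $\operatorname{CVaR}^M_\alpha$ denote CVaR under the fixed model $M$.

**Corollary 6 (Comparison at every model).** Let $\mathcal M$ be finite. For every procedure $\pi$, horizon $T$, level $\alpha\in[0,1)$ and $\eta>0$, there are a prior and an admissible transform whose harmonic procedure satisfies
$$
\operatorname{CVaR}^M_\alpha(R_T^{\mathsf{Har}})\le K\operatorname{CVaR}^M_\alpha(R_T^\pi)+\eta\qquad\text{for all }M\in\mathcal M.
$$

## V. Bayesian CVaR Bounds under LDP

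This section lets the learner choose a privacy mechanism as well as an arm.

Fix $\varepsilon>0$. In each round, the learner uses the released history to choose an arm and a channel $W$ such that $W(C\mid y)\le e^\varepsilon W(C\mid y')$ for all $C,y,y'$. It observes only the channel output. Let $\mathfrak C_\alpha^{\mathrm{LDP}}(\mu)$ be the optimal CVaR over these procedures.

If the channel must come from a list of $J$ mechanisms, Theorem 4 applies to the $KJ$ arm–mechanism pairs, whatever the reward laws. The next theorem treats two models in which the channel is unrestricted. Here *randomized response* reports a bit correctly with probability $e^\varepsilon/(1+e^\varepsilon)$.

**Theorem 7 (Unrestricted private mechanisms).** The following hold for every prior, horizon and $\alpha\in[0,1)$.

(a) Suppose that rewards lie in $\{0,1\}$. Let $\mathfrak H_\alpha(\mu)$ be (9) for the problem in which each reward is released by randomized response. Then
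$$
\mathfrak H_\alpha(\mu)\le\mathfrak C_\alpha^{\mathrm{LDP}}(\mu)\le K\,\mathfrak H_\alpha(\mu).
$$

(b) Suppose that $\varepsilon\le1$, and that arm $a$ has law $\mathcal N(m_a^0,\sigma^2)$ or $\mathcal N(m_a^1,\sigma^2)$ for known $m_a^0<m_a^1$. The joint law of the $K$ states is arbitrary. Let $\mathfrak H_\alpha(\mu)$ be (9) for the problem in which $\mathbf 1\{Y>(m_a^0+m_a^1)/2\}$ is released by randomized response. Then
$$
\tfrac17\,\mathfrak H_\alpha(\mu)\le\mathfrak C_\alpha^{\mathrm{LDP}}(\mu)\le K\,\mathfrak H_\alpha(\mu).
$$

*Remark (The priors of [1]).* Part (b) contains the Gaussian family with one good arm, under any prior on the identity of that arm. The factors do not depend on the gap, $\sigma$, $\varepsilon$, $T$ or $\alpha$.

## VI. Gaussian Linear Bandits

This section shows that, for expected regret, dimension can replace the number of arms.

Suppose that arm $a$ has a known feature vector $x_a\in\mathbb R^d$ and that $P_a^M=\mathcal N(\langle x_a,\theta(M)\rangle,\sigma^2)$. A competitor's observation can now be assembled from observations of other arms. It is therefore enough to spread the regret according to an optimal design.

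Given positive posterior mean costs $c_a$, put $v_a=(1,x_a)/\sqrt{c_a}\in\mathbb R^{d+1}$. By the Kiefer–Wolfowitz theorem [10], some probability vector $\lambda$ satisfies
$$
v_av_a^\top\preceq(d+1)\sum_b\lambda_bv_bv_b^\top\qquad\text{for all }a.\tag{11}
$$
The procedure divides each round among the arms in proportion to $\lambda_a/c_a$, and rounds the cumulative allocations up to whole pulls.

**Theorem 8 (Dimension in place of $K$).** For every prior with integrable costs, this procedure does not depend on the horizon and satisfies, for all $T$,
$$
\mathbb ER_T\le2(d+1)\,\mathfrak C_0(\mu)+\sum_{a=1}^K\mathbb E\Delta_a .
$$

The additive term is the cost of one pull of each arm. It comes only from rounding.

## VII. Limits on the Factor

This section shows that the factor $K$ is exact for (1), and nearly unavoidable for procedures built on posterior queries.

**Proposition 9 (Exactness).** For every $K\ge2$, there is a bandit problem with independent arms in which the rule (1) has $\mathbb ER_T^{\mathsf{Har}}/\mathfrak C_0(\mu)\to K$ as $T\to\infty$.

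A *posterior oracle* accepts any real or hypothetical history of positive probability. It returns a sample of $M$ from the posterior, together with the posterior mean costs to within a factor of $2$. An *oracle learner* knows the model class and the horizon, but accesses the prior only through such an oracle. Its other computations are unlimited. By the remark after Theorem 3, rule (1) is an oracle learner that makes one call per round and achieves the factor $4K$.

**Theorem 10 (Oracle lower bound).** Let $Q\ge1$, and suppose that
$$
\ell:=\lceil2\log_2(Q+1)\rceil+3\le K-2 .
$$
Put $T=\lfloor(K-2)/2\rfloor$. There is a finite $K$-armed model class with costs in $\{0,1\}$ that has the following property. For every randomized oracle learner making at most $Q$ calls, some prior and posterior oracle give
$$
\mathbb ER_T\ge T/4\qquad\text{and}\qquad\mathfrak C_0(\mu)\le\ell .
$$

With polynomially many calls, the best factor is therefore $\Omega(K/\log K)$. The class used here has unobserved costs, as Section II permits.

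*Remark (Other posterior rules).* Thompson sampling, and information-directed sampling aimed at the optimal arm [6], have no finite factor in this setting. Let $u_1,u_2$ be independent fair bits and let $b=u_1\oplus u_2$. Consider five arms:

- Two uninformative arms cost $\mathbf 1\{b\ne0\}$ and $\mathbf 1\{b\ne1\}$.
- Two arms of cost $1$ reveal $u_1$ and $u_2$.
- One arm of cost $1$ reveals $b$ with probability $1/T$ and otherwise reveals nothing.

Neither rule reads $u_1$ or $u_2$, since those arms are never optimal and each alone says nothing about $b$. Both rules therefore have regret at least $\frac12\sum_{t=0}^{T-1}(1-1/T)^t\ge T/4$. The optimum is at most $2$, so (1) has regret at most $10$.

## VIII. Relation to Prior Work

This section compares the guarantees with earlier ones and credits the ideas used in the proofs. Table I lists the closest results.

**Table I. Comparison with related guarantees.**

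| Work | Priors | Criterion | Guarantee |
|---|---|---|---|
| Gittins [2] | Independent | Discounted reward | Optimal |
| Lai [5] | Regular densities | Expected regret | Asymptotically optimal |
| Guha–Munagala [11] | Independent | Expected reward | Constant factor |
| Sellke–Valiant [4] | Independent | Expected mistakes | Factor $2$ |
| Bongole et al. [1] | General; evaluated for finite uniform priors | CVaR | Lower bounds |
| **This paper** | **Arbitrary, with integrable costs** | **Mean and CVaR of regret** | **Factor $K$** |

### A. Converses for a fixed prior

The interactive Fano method [12] and its extension to bounded transforms [1] compare the transcript with a reference law. Information relaxations give another family of bounds [13]. We know of no result showing that either is attained, for every correlated prior, within a factor depending only on $K$. Our converse uses a reference procedure in place of a reference law. Its passage from the hinge to CVaR through (2) follows [1].

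### B. Competing with the Bayes-optimal procedure

The closest result is due to Sellke and Valiant [4], who proved a conjecture of Guha and Munagala [3]: with independent arms, Thompson sampling makes at most twice the optimal expected number of suboptimal pulls. Their factor does not grow with $K$. Theorem 3 has a larger factor, but allows correlated arms, weights pulls by their gaps, and covers tail risk. Approximations of the optimal reward [11] do not bound the regret ratio, since regret can be a vanishing fraction of reward.

### C. Sources of the method

Choosing an option with probability inversely proportional to its cost is the harmonic rule of Raghavan and Snir for caching and server problems [14]. Spending equally on all options, so that one share is also paid by the optimum, is familiar from covering algorithms [15] and priced queries [16]. Those works have known costs. Here the costs are hidden, and the two procedures hold different information about them.

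In bandits, related rules include inverse gap weighting [17], [18], which uses estimated gaps and a tuned learning rate, and regret balancing [19]. Replaying a procedure on stored observations is used for delayed feedback in [20]. The new step is Lemma 2, which combines equal spending with replay, together with the arm-by-arm transform (6).

Theorem 7 uses the factorization through randomized response [21] and a likelihood-ratio estimate of the kind in [22]. Theorem 10 combines polynomial secret sharing [23] with a hidden-set oracle argument in the style of [24].

## IX. Discussion

This section describes the scope of the results.

### A. What is determined

Theorem 4 is nonasymptotic and uniform in the prior. For fixed $K$, it gives the order of the optimal CVaR along any sequence of priors, horizons and levels. The quantity (9) is an expectation along a stochastic trajectory, not a closed-form rate.

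### B. Limitations and extensions

The procedure depends on $s$, so we do not claim that one procedure serves all CVaR levels. Theorem 7 assumes a common privacy level. It does not cover the time-varying schedules of [1], or unrestricted mechanisms for Gaussian arms with general means. Theorem 8 concerns expected regret only. We do not know whether it extends to CVaR, or whether tabular reinforcement learning admits a similar rule with a polynomial factor.

## X. Conclusion

In a problem with $K$ arms and nonnegative integrable costs, spending the same expected charge on every arm is within a factor $K$ of Bayes-optimal for every prior. Applied to the hinge transform, this gives a converse for the Bayesian CVaR of regret and a procedure that attains it within that factor.

## Appendix A. Proof of the Transform Inequality

This appendix proves Lemma 2 and deduces Theorem 3.

### Proof of Lemma 2

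*1) Fix the probability space.* Let $\xi$ be the seed of $\pi$. Let $\mathsf{Har}$ sample $A_t$ using a uniform variable $U_t$. These seeds are independent of one another and of the model and table. Write $\mathcal S=\sigma(\xi,U_1,U_2,\dots)$.

For a count vector $n$, let $\mathcal G_n=\sigma(Y_{a,j}:a\in[K],\ j\le n_a)$. Fix a finite nonnegative version
$$
\gamma_a(n)=\mathbb E[g_a(n,M)\mid\mathcal G_n].
$$
The prices are $c_{t,a}=\gamma_a(N(t-1))$. Below, $N$, $A_t$ and $H_t$ refer to $\mathsf{Har}$. Put $\mathcal F_{t-1}=\sigma(\xi,U_1,\dots,U_{t-1},H_{t-1})$.

*2) Compute the charge on a predictable arm.* We claim that every $\mathcal F_{t-1}$-measurable arm $B$ satisfies
$$
\mathbb E\big[G_t\mathbf 1\{A_t=B\}\big]=\mathbb Eh_t.\tag{12}
$$
The event $\{N(t-1)=n,\ B=A_t=a\}$ belongs to $\mathcal G_n\vee\mathcal S$. Indeed, it is decided by running $\mathsf{Har}$ for $t-1$ rounds on the entries indexed by $n$, rejecting if another entry is requested, and then computing $B$ and $A_t$.

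By independence of the seeds, $\mathbb E[g_a(n,M)\mid\mathcal G_n\vee\mathcal S]=\gamma_a(n)$. Summing over $n$ and $a$ gives
$$
\mathbb E\big[G_t\mathbf 1\{A_t=B\}\big]=\mathbb E\big[c_{t,B}\mathbf 1\{A_t=B\}\big].
$$
Since $U_t$ is independent of $\mathcal F_{t-1}$, the right side equals $\mathbb E[c_{t,B}\,p_{t,B}]$. Now (3) gives (12). Taking $B=a$ and summing over $t$ proves (4).

*3) Replay the competitor.* Before round $t$, run $\pi$ from its start, with seed $\xi$, on the $t-1$ entries that $\mathsf{Har}$ has read. Stop when $\pi$ first requests another entry, and let $B_t$ be the requested arm. Three facts hold.

- The arm $B_t$ is $\mathcal F_{t-1}$-measurable.
- The request occurs by step $t$ of $\pi$, because $\pi$ reads a new position at each step and only $t-1$ are available.
- The requested position is $(B_t,N_{B_t}(t-1)+1)$, because both procedures read each arm's entries in order.

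Up to this request, the replay coincides with the run of $\pi$ on the full table. Hence, for $t\le T$, the event $A_t=B_t$ implies $e_t\in\mathcal E_T^\pi$. Since $G_t\ge0$, equation (12) yields
$$
\mathbb E\sum_{t=1}^TG_t\mathbf 1\{e_t\in\mathcal E_T^\pi\}\ge\sum_{t=1}^T\mathbb E\big[G_t\mathbf 1\{A_t=B_t\}\big]=\mathsf H_T.\qquad\blacksquare
$$

### Proof of Theorem 3

We suppress the argument $M$. Under (6), the charge for position $(a,j)$ is $\phi(j\Delta_a)-\phi((j-1)\Delta_a)$. It is nonnegative and does not depend on when the position is read.

*1) Bound the risk of the harmonic procedure.* The charges on arm $a$ telescope. By (4), $\mathbb E\phi(N_a(T)\Delta_a)=\mathsf H_T(\phi)$ for every $a$. Convexity gives
$$
\mathbb E\phi(R_T^{\mathsf{Har}}/K)\le\frac1K\sum_a\mathbb E\phi(N_a(T)\Delta_a)=\mathsf H_T(\phi).
$$

*2) Bound the risk of a competitor.* The positions $e_1,\dots,e_T$ are distinct. Therefore, on every outcome,
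$$
\sum_{t=1}^TG_t\mathbf 1\{e_t\in\mathcal E_T^\pi\}\le\sum_a\phi\big(N_a^\pi(T)\Delta_a\big)\le\phi(R_T^\pi).
$$
The last step holds because a convex function vanishing at zero is superadditive on $[0,\infty)$. Taking expectations and using (5) proves (7), and (8) is the case $\phi(r)=r$.

*3) Allow approximate prices.* If $p_{t,a}\propto1/\hat c_{t,a}$ with $c_{t,a}/\rho\le\hat c_{t,a}\le\rho c_{t,a}$, then $p_{t,a}c_{t,a}\le\rho^2p_{t,B_t}c_{t,B_t}$ for every $a$. By the computation leading to (12), the total expected charge is at most $\rho^2K\sum_t\mathbb E[G_t\mathbf 1\{A_t=B_t\}]$. For $\phi(r)=r$, Step 2 bounds this by $\rho^2K\,\mathbb ER_T^\pi$. $\blacksquare$

## Appendix B. Proofs of the Risk Bounds

This appendix derives the three results of Section IV.

### Proof of Theorem 4

The hinge is admissible because the costs are integrable. For every $\pi$ and $s\ge0$, Theorem 3 gives $\mathbb E(R_T^\pi-s)_+\ge\mathsf H_T(\phi_s)$. Substituting into (2) proves the lower bound.

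For the harmonic procedure with transform $\phi_s$, homogeneity and (2) give
$$
\operatorname{CVaR}_\alpha(R_T^{\mathsf{Har}})
\le K\Big(s+\frac{\mathbb E(R_T^{\mathsf{Har}}/K-s)_+}{1-\alpha}\Big)
\le K\Big(s+\frac{\mathsf H_T(\phi_s)}{1-\alpha}\Big).
$$
Taking the infimum over $s$ proves the upper bound. $\blacksquare$

### Proof of Theorem 5

Here $G_t=1$ exactly when $t$ is the first round with $\max_aN_a(t)\Delta_a>r$. Summing (4) over the arms gives
$$
\mathbb P(R_T^{\mathsf{Har}}>Kr)\le\mathbb P\big(\max_aN_a(T)\Delta_a>r\big)=K\mathsf H_T.
$$
At most one $G_t$ is nonzero. If $G_t=1$ and $e_t=(a,j)\in\mathcal E_T^\pi$, then $R_T^\pi\ge j\Delta_a>r$. Thus (5) gives $\mathsf H_T\le\mathbb P(R_T^\pi>r)$. $\blacksquare$

### Proof of Corollary 6

*1) Define the excess at each model.* Let $s_M$ attain (2) for $R_T^\pi$ under $M$, and put $\phi(M,r)=(r-s_M)_+$. For a prior $\mu$ of full support, define
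$$
f_M(\mu)=\mathbb E^M\phi(M,R_T^{\mathsf{Har}}/K)-\mathbb E^M\phi(M,R_T^\pi),
$$
where $\mathsf{Har}$ uses $\mu$. Then $|f_M|\le F:=T\max_{a,M}\Delta_a(M)$. Theorem 3 gives $\sum_M\mu_Mf_M(\mu)\le0$.

*2) Check continuity.* Fix densities of the observation laws with respect to a common dominating measure. For any history with positive likelihood under some model, each price is continuous in $\mu$. Whether the price vanishes does not depend on the full-support prior $\mu$. The arm probabilities are therefore continuous in $\mu$, and so is $f_M$, by dominated convergence.

*3) Take a fixed point.* For $\beta>0$, the map $\Psi(\mu)_M\propto e^{\beta f_M(\mu)}$ sends the compact convex set of priors with $\min_M\mu_M\ge e^{-2\beta F}/|\mathcal M|$ into itself. Brouwer's theorem gives a fixed point $\mu$. At this point,
$$
\max_Mf_M\le\frac1\beta\log\sum_Me^{\beta f_M}
=\sum_M\mu_Mf_M+\frac1\beta\sum_M\mu_M\log\frac1{\mu_M}
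\le\frac{\log|\mathcal M|}\beta .
$$
Using $s_M$ in (2) for $R_T^{\mathsf{Har}}/K$ proves the claim with error $K\log|\mathcal M|/(\beta(1-\alpha))$. Take $\beta$ large. $\blacksquare$

## Appendix C. Proof of the LDP Bounds

This appendix proves Theorem 7. The upper bounds follow from Theorem 4, because the stated mechanisms are $\varepsilon$-LDP. For the lower bounds, we simulate an arbitrary private procedure with those mechanisms.

*1) Factor a pair of laws through one bit.* Suppose that probability measures $Q_0,Q_1$ satisfy $Q_0\le\lambda Q_1$ and $Q_1\le\lambda Q_0$ for some $\lambda>1$. Then
$$
\Gamma_i=\frac{\lambda Q_i-Q_{1-i}}{\lambda-1},\qquad i\in\{0,1\},
$$
are probability measures, and $Q_i=(\lambda\Gamma_i+\Gamma_{1-i})/(\lambda+1)$.

Say that a bit has *bias* $u$ if it equals the unknown index $i$ with probability $(1+u)/2$. A sample from $Q_i$ can thus be generated from a bit of bias $(\lambda-1)/(\lambda+1)$. A bit of larger known bias also suffices, after adding noise.

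*2) Treat binary rewards.* Apply Step 1 to $Q_i=W(\cdot\mid i)$ with $\lambda=e^\varepsilon$. Every $\varepsilon$-LDP channel is then a post-processing of randomized response. Every private procedure can therefore be reproduced with that mechanism, and Theorem 4 proves (a).

*3) Bound the likelihood ratio for a Gaussian arm.* Fix an arm, and let $v$ be the total variation distance between its two possible laws. The midpoint bit has bias $v$, so the released bit has bias $\eta=v\tanh(\varepsilon/2)\in(0,1/2)$.

Let $Q_0,Q_1$ be the output laws of any $\varepsilon$-LDP channel $W$ in the two states. For a measurable set $C$, put $w=\inf_yW(C\mid y)$. Since $W(C\mid\cdot)$ takes values in $[w,e^\varepsilon w]$,
$$
|Q_0(C)-Q_1(C)|\le v(e^\varepsilon-1)w=\eta(e^\varepsilon+1)w\le4\eta\min_iQ_i(C).
$$
By Step 1 with $\lambda=1+4\eta$, a bit of bias $2\eta/(1+2\eta)$ suffices to simulate the output of $W$.

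*4) Amplify the released bits.* The majority of seven independent bits of bias $\eta$ has bias
$$
\frac{35}{16}\int_0^\eta(1-u^2)^3\,du\ \ge\ 2\eta(1-\eta^2)\ \ge\ \frac{2\eta}{1+2\eta}.
$$
The last step uses $(1-\eta^2)(1+2\eta)\ge1$ on $[0,1/2]$.

Each round of a private procedure $\pi$ can therefore be simulated exactly by seven pulls of the same arm with the fixed mechanism. The regret of the first $T$ pulls of this simulation is at most seven times the regret of the simulated $T$-round run of $\pi$. Theorem 4 gives $\mathfrak H_\alpha(\mu)\le7\operatorname{CVaR}_\alpha(R_T^\pi)$, which proves (b). $\blacksquare$

## Appendix D. Proof of the Linear Bandit Bound

This appendix proves Theorem 8, first with divisible rounds and then with whole pulls. Write $m_a=\langle x_a,\theta(M)\rangle$.

*1) Define the divisible procedure.* In virtual round $t$, choose a probability vector $p_t$, pay $\sum_ap_{t,a}\Delta_a$, and observe independent variables $X_{t,a}\sim\mathcal N(p_{t,a}m_a,\ p_{t,a}\sigma^2)$. Let $c_{t,a}$ be the posterior mean of $\Delta_a$ given the earlier virtual observations.

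If some $c_{t,a}$ vanishes, put all the mass on the first such arm and set $\kappa_t=0$. Otherwise choose $\lambda$ measurably as in (11), and put $p_{t,a}=\kappa_t\lambda_a/c_{t,a}$, where $\kappa_t$ normalizes the vector. In both cases, the conditional expected cost of the round is $\kappa_t$.

Define $q_{t,a}=\kappa_t/((d+1)c_{t,a})$, with $q_{t,a}=0$ when $\kappa_t=0$. With $\tilde x_a=(1,x_a)$, inequality (11) gives
$$
q_{t,a}\,\tilde x_a\tilde x_a^\top\preceq\sum_bp_{t,b}\,\tilde x_b\tilde x_b^\top .
$$
The two diagonal blocks of this inequality show that
$$
q_{t,a}\le1,\qquad q_{t,a}\,x_ax_a^\top\preceq V_t:=\sum_bp_{t,b}\,x_bx_b^\top.\tag{13}
$$

*2) Produce a fraction of any observation.* Given $M$ and the past, $S_t=\sum_bx_bX_{t,b}$ has law $\mathcal N(V_t\theta,\sigma^2V_t)$. Let $0<q\le q_{t,a}$. By (13), $x_a$ lies in the range of $V_t$, and $q\,x_a^\top V_t^+x_a\le1$, where $V_t^+$ is the pseudoinverse.

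Hence $q\,x_a^\top V_t^+S_t$ is Gaussian with mean $qm_a$ and known variance at most $q\sigma^2$. Adding independent noise gives a variable with law $\mathcal N(qm_a,q\sigma^2)$. We call it a *piece of length $q$* for arm $a$. A piece of length zero is zero.

*3) Simulate a competitor.* Let $\pi$ be any procedure that pulls one arm per round. Let $B_t$ be the arm it is waiting for at the start of virtual round $t$. In that round, produce a piece for $B_t$ whose length is the smaller of $q_{t,B_t}$ and the amount needed to bring the current request to total length one.

When the total reaches one, give the sum of the pieces to $\pi$, and begin its next request in round $t+1$. At most $T$ requests are begun in $T$ rounds. After round $T$, complete the pending request and the rest of $\pi$'s $T$ steps with fresh observations.

This is an exact run of $\pi$. To check it, condition on $M$ and on the past at the start of a request for arm $a$. Its pieces $Z_i$ have predictable lengths $l_i$ that sum to one within $T+1$ pieces. For each real $\omega$, the process
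$$
\exp\Big(\mathrm i\omega\sum_{i\le j}(Z_i-l_im_a)+\frac{\omega^2\sigma^2}2\sum_{i\le j}l_i\Big)
$$
is a bounded martingale in $j$. It follows that $\sum_iZ_i\sim\mathcal N(m_a,\sigma^2)$.

*4) Charge the competitor.* The arm $B_t$ is a function of the virtual history and of independent auxiliary randomness. Therefore
$$
\mathbb E\kappa_t=(d+1)\,\mathbb E[q_{t,B_t}c_{t,B_t}]=(d+1)\,\mathbb E[q_{t,B_t}\Delta_{B_t}].
$$
Over the rounds spent on one request, the values $q_{t,B_t}$ before the last round sum to less than one. The last value is at most one, by (13). Thus $\sum_{t\le T}q_{t,B_t}\Delta_{B_t}\le2R_T^\pi$ on every outcome. Since $\pi$ was arbitrary,
$$
\sum_{t=1}^T\mathbb E\kappa_t\le2(d+1)\,\mathfrak C_0(\mu).\tag{14}
$$

*5) Round to whole pulls.* Regard the observations of arm $a$ as the unit increments of a Brownian motion with drift $m_a$ and variance parameter $\sigma^2$. Given these increments, the path between integer times consists of Brownian bridges whose law does not depend on $M$. The learner can sample these bridges itself.

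Put $\tau_a(t)=\sum_{j\le t}p_{j,a}$. To carry out virtual round $t$, pull each arm until its count reaches $\lceil\tau_a(t)\rceil$. Pass only the increment over $[\tau_a(t-1),\tau_a(t)]$ to the divisible procedure. By the strong Markov property, these increments have the conditional laws required in Step 1.

The first $T$ virtual rounds use at least $T$ pulls in total, and at most $\tau_a(T)+1$ pulls of arm $a$. Hence $R_T\le\sum_a(\tau_a(T)+1)\Delta_a$. Taking expectations and using (14) completes the proof. $\blacksquare$

## Appendix E. Proofs of the Limits

This appendix gives the two constructions of Section VII.

### Proof of Proposition 9

Rewards are deterministic given the model. Arm $1$ pays $0$, arm $2$ pays a uniform $\theta\in\{-1,1\}$, and all other arms pay $-1$. The prior mean gaps are $1/2,\ 1/2,\ 3/2,\dots,3/2$. Every first pull costs at least $1/2$ in expectation, and pulling arm $2$ reveals the model. Thus $\mathfrak C_0(\mu)=1/2$.

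Rule (1) selects arm $2$ with a fixed probability $p>0$ in each round until it first does so. Afterwards it incurs no regret. By (4),
$$
\mathbb ER_T^{\mathsf{Har}}=K\,\mathbb E[N_2(T)\Delta_2]=\frac K2\big(1-(1-p)^T\big).\qquad\blacksquare
$$

### Proof of Theorem 10

*1) Construct the class and the priors.* Let $k=K-2$, and let $q>k$ be a large prime. A model is a pair $(f,b)$, where $f$ is a polynomial over $\mathbb F_q$ of degree less than $T$ and $b\in\{0,1\}$. Probe arm $i\in[k]$ costs $1$ and returns $f(i)$. Two decision arms return a constant, and cost $\mathbf 1\{b\ne0\}$ and $\mathbf 1\{b\ne1\}$.

For a set $S\subseteq[k]$ of size $\ell$ and a function $G:\mathbb F_q^S\to\{0,1\}$, let $\mu_{S,G}$ draw $f$ uniformly and set $b=G(f|_S)$. Probing $S$ reveals $b$, so $\mathfrak C_0(\mu_{S,G})\le\ell$. We draw $S$ and $G$ uniformly at random.

*2) Specify the oracle.* A query prescribes the values of a polynomial on a set $I$ of probes. The oracle returns a uniform consistent polynomial $f'$ with its label $G(f'|_S)$. If $|I|\ge T$ or $I\supseteq S$, the label is determined, and the oracle reports the exact mean costs. Otherwise it reports $1/2$ for both decision arms and $1$ for the probes.

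In the latter case, some $i\in S\setminus I$ has $f'(i)$ uniform. So $f'|_S$ is uniform on an affine space with at least $q$ points. By Hoeffding's inequality and a union bound over queries, all these posterior means lie in $[1/4,3/4]$, except with probability at most
$$
\zeta=2(q+1)^ke^{-q/8}
$$
over $(S,G)$. Outside this event, the oracle is valid.

*3) Compare with a null experiment.* In the null experiment, every polynomial has its own independent fair label. The oracle reports exact mean costs when $|I|\ge T$, and the default values otherwise. This experiment does not involve $S$.

Couple the two experiments by using the same true polynomial, learner seed and oracle randomness. Generate labels from a common sequence of fair bits when they are first needed. The runs agree unless one of the following occurs in the null run:

- two distinct polynomials, among the true one and those returned, agree on $S$;
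- a queried set with $|I|<T$ contains $S$.

Distinct polynomials agree on fewer than $T\le k/2$ probes. Disagreement therefore requires $S$ to lie in one of at most $\binom{Q+1}2+Q\le(Q+1)^2$ sets. Each of these sets has size at most $k/2$ and is independent of $S$. The probability of disagreement is at most $(Q+1)^22^{-\ell}\le1/8$.

*4) Bound the null regret.* Before any of its $T$ decisions, the learner has seen at most $T-1$ values of the true polynomial $f$. Given its view, $f$ is uniform over at least $q$ polynomials. Each oracle call thus returns $f$ with probability at most $1/q$.

Until $f$ is returned, its label remains a fair bit given the learner's view and $f$. Every arm then has conditional expected cost at least $1/2$. Each round of the null experiment therefore has expected cost at least $\frac12(1-Q/q)$.

*5) Fix the prior.* Costs lie in $[0,1]$. By Steps 2–4, some pair $(S,G)$ with a valid oracle satisfies
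$$
\frac{\mathbb ER_T}T\ge\frac12-\frac Q{2q}-\frac18-\zeta .
$$
The right side is at least $1/4$ once $q$ is large enough in terms of $K$ and $Q$. $\blacksquare$
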